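# On Kantorovich's condition for the Halley method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, the Halley method is shown to converge under Kantorovich's condition $M\beta\eta\le 1/2$, equality included, provided that a scaled Dini integral of the modulus of continuity $\omega$ of the second derivative is below a small absolute constant. Convergence holds from a whole ball of starting points. The moduli for which a statement of this stable kind is true are determined in every dimension: all moduli in dimension one, those with $\omega(t)=O(1/\log(1/t))$ in dimension two, and the Dini moduli in dimension three or more. Under the Dini hypothesis, a priori error estimates are given, together with an R-order bound when $M\beta\eta<1/2$.

*Keywords:* Nonlinear equations in Hilbert spaces; Halley's method; Semilocal convergence theorem; Kantorovich condition; Dini condition; R-order of convergence

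## 1. Introduction

Consider the equation
$$F(x)=0,\tag{1}$$
where $F$ is a twice continuously Fréchet differentiable operator from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. Halley's method for (1) is
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\big[F'(x_n)+\tfrac12F''(x_n)(y_n-x_n)\big]^{-1}F(x_n).\tag{2}$$
A semilocal theorem deduces convergence from data at a point $\hat x$, usually the starting point, and from bounds for the operator. We work with the following conditions:

- (C1) $\Gamma=F'(\hat x)^{-1}$ exists and $\|\Gamma\|\le\beta$,
- (C2) $\|\Gamma F(\hat x)\|\le\eta$, where $\eta>0$ and $\overline{B(\hat x,2\eta)}\subset\Omega$,
- (C3) $\|F''(x)\|\le M$ for $x\in\Omega$,
- (C4) $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$ for $x,y\in\Omega$, where $\omega$ is nondecreasing.

For Newton's method the matter is settled by Kantorovich's theorem [7]. Suppose that (C1)–(C3) hold and
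$$a_0=M\beta\eta\le\tfrac12 .\tag{3}$$
Then (1) has a unique solution $x^*$ in $\overline{B(\hat x,2\eta)}$, it satisfies $\|x^*-\hat x\|\le2\eta/(1+\sqrt{1-2a_0})$, and Newton's method converges to it from $\hat x$. For $a_0>1/2$ there may be no solution.

The theorems for Halley's method ask for more than (3). When $\omega(t)=Kt$, the majorant technique [6,8] requires a positive zero of $\eta-t+M\beta t^2/2+K\beta t^3/6$. At $a_0=1/2$ this forces $K=0$. Other sets of hypotheses are studied in [1,4].

Ezquerro and Hernández [3] used a general $\omega$ in order to cover mixed Hammerstein equations, for which $\omega(t)=\sum_iL_it^{p_i}$. They proved convergence for $a_0<(3-\sqrt5)/2\approx0.382$, under a bound on $\beta\eta\omega(\eta)$ that vanishes at this endpoint. They also obtained R-order at least $2+q$ when $\omega(tz)\le t^q\omega(z)$ for $t\in[0,1]$.

Their work raises a question: for which $\omega$ does Halley's method converge in the whole range (3)? We answer it for Hilbert spaces. We prove that there is an absolute constant $\delta>0$ such that (3) and
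$$\beta\eta\int_0^\eta\frac{\omega(t)}t\,dt\le\delta\tag{4}$$
imply convergence from every $x_0\in\overline{B(\hat x,\delta\eta)}$ (Theorem 2.7). Neither (4) nor the ball depends on the dimension or degenerates as $a_0\to1/2$. By comparison, the ball of starting points obtained in [5] for Newton's method in Banach spaces shrinks to a point in this limit.

The constant $\delta$ is small and we do not compute it. If the integral in (4) is merely finite, it suffices to begin with a number of Newton steps that does not depend on the distance from $a_0$ to $1/2$ (Corollary 2.8).

We then determine all subadditive $\omega$ for which such a theorem, with a ball of starting points, holds for a small multiple of $\omega$ (Theorem 4.3).

| Real dimension of $X$ | Necessary and sufficient condition |
|---|---|
| $1$ | none |
| $2$ | $\sup_{0<t\le1}\omega(t)\log(1/t)<\infty$ |
| $3$ or more, or infinite | $\int_0^1\omega(t)\,dt/t<\infty$ |

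The difficulty is that $F'(x^*)$ may be singular or nearly so. The iteration can then converge linearly for arbitrarily many steps, and the usual norm estimates lose a little at each one. We show that, in a Hilbert space, this situation forces $F''$ to be close to one explicit product on the directions that matter. For that product, Halley's method does not increase a small angle between the error and a fixed axis.

The product is that of a spin factor, whose appearance in smooth unital normed algebras is known [10]. Cones are also used in the local theory of Newton's method at singular solutions [9]. Unlike that theory, we assume nothing about the kernel or the range of $F'(x^*)$.

We write $B(x,r)$ and $\overline{B(x,r)}$ for open and closed balls, and regard complex spaces as real. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ are absolute and may change from line to line.

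## 2. Semilocal convergence of Halley's method

In this section and the next, $X$ is a Hilbert space with norm $|\cdot|$, and (C1)–(C4) and (3) hold. Iteration (2) is affine invariant, so in the lemmas and proofs we replace $F$ by $x\mapsto(2\eta)^{-1}\Gamma F(\hat x+2\eta x)$. Then $\Omega$ contains the closed unit ball and
$$\hat x=0,\qquad F'(0)=I,\qquad|F(0)|\le\tfrac12,\qquad\|F''\|\le1 .\tag{5}$$
Let $\varpi$ be the exact modulus of continuity of the new $F''$. It is subadditive, because $\Omega$ is convex, and
$$\varpi(t)\le2\beta\eta\,\omega(2\eta t),\qquad\varpi(t)\le2\varpi(t/2)\le4\beta\eta\,\omega(\eta t).\tag{6}$$
Put $\sigma=1-|x^*|\ge0$ and $A=F'(x^*)$.

### 2.1. Recurrence relations

The divided difference $[x,y]=\int_0^1F'(x+t(y-x))\,dt$ is symmetric in $x,y$. It satisfies $[x,y](y-x)=F(y)-F(x)$ and
$$\|[x,y]-[x',y']\|\le\tfrac12(|x-x'|+|y-y'|),\qquad\|[x,y]^{-1}\|\le\frac2{2-|x|-|y|}.\tag{7}$$
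The second bound follows from the Banach lemma when $|x|+|y|<2$.

Given $x$, let $y$ be its Newton iterate. Put $J=F'(x)+\frac12F''(x)(y-x)$, so that the Halley iterate is $H(x)=x-J^{-1}F(x)$. If $y\in\Omega$, Taylor's formula gives
$$\|J-[x,y]\|\le\tfrac12|y-x|\,\varpi(|y-x|).\tag{8}$$
The errors $u=x-x^*$, $u'=y-x^*$ and $u''=H(x)-x^*$ satisfy
$$F'(x)u'=(F'(x)-[x,x^*])u,\qquad Ju''=(J-[x,x^*])u.\tag{9}$$
If $|u|,|u''|,|y-x|\le2r$, then $\|J-A\|\le3r$ and $\|J-[x,x^*]\|\le2r$, and (9) yields
$$|Au''|\le10r^2.\tag{10}$$

For $0<r\le1$, call a point $p$ *$r$-admissible* if $|p|\le1-r$ and $|F(p)|\le r^2/2$. Sets of this kind are used in [5]. The origin is $1$-admissible.

**Lemma 2.1.** *For every $r\in(0,1]$ there is an $r$-admissible point, and every such point $p$ satisfies $|p-x^*|\le r$.*

**Proof.** Let $p$ be $r$-admissible, with Newton iterate $q$. By (7), $|q-p|\le r/2$. For $t\in[0,1]$,
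$$|F(p+t(q-p))|\le(1-t)r^2/2+t^2r^2/8=r^2(1-t/2)^2/2 .$$
So $p+t(q-p)$ is $r(1-t/2)$-admissible, and every level is reached from the origin. Finally, $F(p)=[p,x^*](p-x^*)$ and $\|[p,x^*]^{-1}\|\le2/r$. □

**Lemma 2.2.** *Let $p$ be $r$-admissible and $|x-p|\le\rho r$. If $\rho+\varpi(r)$ is below an absolute constant, then $H(x)$ is defined, $|y-x|\le r$, and there is an $(r/3)$-admissible point $p^+$ with*
$$|H(x)-p^+|\le\big(\rho+C\rho^2+C\varpi(r)\big)\,r/3 .$$

**Proof.** Let $q$ be the Newton iterate of $p$, which is $(r/2)$-admissible. Then $\|[p,q]^{-1}\|\le4/(3r)$. We take the Newton–secant iterate [11]
$$p^+=p-[p,q]^{-1}F(p)=q-[p,q]^{-1}F(q).$$
It satisfies $|p^+-p|\le2r/3$ and $|p^+-q|\le r/6$. Since $F(p^+)=([p,p^+]-[p,q])(p^+-p)$, we get $|F(p^+)|\le r^2/18$. Thus $p^+$ is $(r/3)$-admissible.

Next,
$$F'(x)(y-q)=\big(F(p)-F(x)-F'(x)(p-x)\big)+\big(F'(p)-F'(x)\big)(q-p),$$
so that
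$$|y-q|\le\frac{\rho^2+\rho}{2(1-\rho)}\,r=\big(\rho/2+O(\rho^2)\big)r .$$
Hence $|y|<1$ and $|y-x|\le r$. By (7) and (8), $J$ is invertible and $\|J^{-1}\|\le\frac4{3r}(1+O(\rho+\varpi(r)))$. Moreover,
$$F(x)+[x,y](p^+-x)=([x,y]-[x,q])(p^+-x)+([x,q]-[p,q])(p^+-q),$$
and the right side has norm at most $(\rho/6+\rho/12+O(\rho^2))r^2$. The result follows from (8) and $J(p^+-H(x))=F(x)+J(p^+-x)$. □

**Lemma 2.3.** *If $\sigma>0$, $\varpi(1)\le1$ and $|u|\le\sigma/10$, then $H(x)$ is defined and*
$$|u''|\le\frac{|u|^2}\sigma\Big(2\varpi(2|u|)+\frac{|u|}\sigma\Big)\le\frac{|u|}3 .$$

**Proof.** By (7) and (9), $|u'|\le|u|^2/\sigma$, so $|y-x|\le2|u|$. Then $\|I-J\|\le1-\sigma+2|u|$ and $\|J^{-1}\|\le2/\sigma$. By (7) and (8), $\|J-[x,x^*]\|\le|u|\varpi(2|u|)+|u'|/2$. Now use (9). □

About $\log(1/\sigma)$ steps may pass before Lemma 2.3 applies. Because of the term $C\rho^2$, Lemma 2.2 cannot cover them when $\sigma$ is very small. Here the inner product is needed.

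### 2.2. The operator near an almost singular solution

Suppose that $\sigma\le1/4$. Put $L=1-\sigma$ and $e=-x^*/L$. Write $w_e=\langle w,e\rangle$, let $P$ be the orthogonal projection onto $e^\perp$, and define the commutative product
$$w\circ w'=w_e\,w'+w'_e\,w-\langle w,w'\rangle e .$$
Its unit is $e$, and $w\circ w=-|w|^2e$ for $w\perp e$. Also
$$\langle\zeta\circ w,w\rangle=\zeta_e|w|^2\qquad(\zeta,w\in X).\tag{11}$$

Since $F'(x^*+Le)=I$,
$$\langle Aw,w\rangle=\sigma|w|^2+\int_0^L\big(|w|^2-\langle F''(x^*+te)(e,w),w\rangle\big)dt,\tag{12}$$
and the integrand is nonnegative. For $r>0$ we can therefore define a Hilbert norm and an operator by
$$|w|_r^2=|w|^2+\langle Aw,w\rangle/r,\qquad D=PAP/r .$$

**Lemma 2.4.** *Let $0<r\le1/4$ and $\sigma\le r$. Then, for all $w,w'\in X$:*

(a) $|A^*e|\le C\sigma$,

(b) $|\langle(A/r-D)w,w'\rangle|\le C\sqrt{\sigma/r}\;|w|_r|w'|_r$,

(c) $|F''(x)(w,w')-w\circ w'|\le C\big(\varpi(\sqrt r)+r^{1/4}\big)|w|_r|w'|_r$ *if $x\in\Omega$ and $|x-x^*|\le2r$.*

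**Proof.** (a) By (5) and Taylor's formula, $\langle F(x),x\rangle\ge-|x|(1-|x|)^2/2$ in $\Omega$. Take $x=x^*+w$ with $|w|=s$, where $s=\sigma$ if $\sigma>0$, and $s>0$ is arbitrarily small if $\sigma=0$. The right side is $O(s^2)$. Since $F(x)=Aw+O(s^2)$ and $\|A\|\le2$, the left side is $-L\langle Aw,e\rangle+O(s^2)$. Thus $\langle Aw,e\rangle\le Cs^2$ whenever $|w|=s$, which proves (a). In particular,
$$\langle Ae,e\rangle\le C\sigma,\qquad|e|_r\le C,\qquad|Pw|_r\le C|w|_r .$$

(b) We have $\langle(A-PAP)w,w'\rangle=\langle Aw,e\rangle w'_e+w_e\langle Ae,Pw'\rangle$. The first term is bounded by (a). For the second, use (a) and the Cauchy–Schwarz inequality for the symmetric part of $A$:
$$|\langle Ae,\zeta\rangle+\langle A\zeta,e\rangle|\le2\sqrt{\langle Ae,e\rangle\langle A\zeta,\zeta\rangle}\le C\sqrt{\sigma r}\,|\zeta|_r .$$

(c) Let $Q$ be the mean of $F''(x^*+te)$ over $0\le t\le\sqrt r$. Then $\|Q\|\le1$ and $\|F''(x)-Q\|\le2\varpi(\sqrt r)$. By (12),
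$$\tfrac12|Q(e,w)-w|^2\le|w|^2-\langle Q(e,w),w\rangle\le\sqrt r\,|w|_r^2 .\tag{13}$$
Let $w\perp e$ and $|w|=1$. From $|Q(e\pm w,e\pm w)|\le2$ and the parallelogram law,
$$|Q(e,e)+Q(w,w)|^2\le4-4|Q(e,w)|^2\le8\big(1-\langle Q(e,w),w\rangle\big)\le8\sqrt r\,|w|_r^2 .$$
Decomposing a general $w$ as $w_ee+Pw$ and using (13), we obtain $|Q(w,w)-w\circ w|\le Cr^{1/4}|w|_r^2$. Polarization gives (c). □

Lemma 2.4 compares $F$ with the model $\xi\mapsto D\xi+\frac12\xi\circ\xi$. For this model, equations (9) read
$$D\xi'+\xi\circ\xi'=\tfrac12\xi\circ\xi,\qquad D\xi''+\tfrac12(\xi+\xi')\circ\xi''=\tfrac12\xi'\circ\xi .\tag{14}$$

**Lemma 2.5.** *There is an absolute $\theta_0\in(0,1/4]$ with the following property. Let $\xi=e+v$, where $v\perp e$ and $\theta=|v|\le\theta_0$. Then (14) has a unique solution, $|\xi'-\xi/2|\le\theta$, and $\xi''=t(e+v'')$ with*
$$v''\perp e,\qquad\tfrac13-\theta^2\le t\le\tfrac13,\qquad|v''|\le\theta .$$
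*If $\langle Dw,w\rangle\ge|w|^2/2$ on $e^\perp$, then $|v''|\le(1-c)\theta$.*

**Proof.** We use that $\langle Dw,w\rangle\ge0$ and $\langle Dw,e\rangle=0$. By (11) and the Lax–Milgram lemma, $w\mapsto Dw+\zeta\circ w$ is invertible when $\zeta_e>0$. We also have
$$\langle\xi\circ w,e\rangle=w_e-\langle v,w\rangle,\qquad\langle\xi\circ w,\xi\rangle=w_e|\xi|^2 .$$

Write $\xi'=\xi/2-f$. The first equation becomes $D\xi'=\xi\circ f$. Pairing it with $e$ and with $\xi'$ gives
$$f_e=\langle v,f\rangle,\qquad\tfrac12|\xi|^2f_e=|f|^2+\langle D\xi',\xi'\rangle\ge|f|^2 .\tag{15}$$
Hence $|f|^2\le f_e\le\theta|f|$, so $|f|\le\theta$ and the second equation is uniquely solvable.

Write $\xi''=\xi/3-g$ and $S=|f|^2+|g|^2$. The second equation becomes
$$D\xi''=\tfrac34\,\xi\circ g-\tfrac13\,\xi\circ f-\tfrac12\,f\circ g .$$
Since $|f_e|\le\theta|f|$, both $\langle f\circ g,e\rangle$ and $\langle f\circ g,\xi\rangle$ equal $-\langle f,g\rangle+O(\theta S)$. Also $\langle\xi\circ f,g\rangle=\langle f,g\rangle+O(\theta S)$. Pairing with $e$ and with $\xi''$ now gives
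$$\langle v,g\rangle=g_e+\tfrac23\langle f,g\rangle+O(\theta S),$$
$$0\le|\xi|^2\big(\tfrac14g_e-\tfrac19f_e\big)+\tfrac12\langle f,g\rangle-\tfrac34|g|^2+O(\theta S).$$
By the last inequality and (15), for small $\theta_0$,
$$g_e\ge\tfrac89|f|^2-2\langle f,g\rangle+3|g|^2-C\theta S\ge S/4 .\tag{16}$$
Applying the first inequality of (16) to $5g_e$, we find
$$\begin{aligned}|v-3Pg|^2&\le\theta^2-6g_e-4\langle f,g\rangle+9|g|^2+C\theta S\\&\le\theta^2-g_e-\big(\tfrac{40}9|f|^2-6\langle f,g\rangle+6|g|^2\big)+C\theta S\le\theta^2-g_e ,\end{aligned}$$
because the expression in parentheses is at least $S$. So $0\le g_e\le\theta^2$. Since $t=1/3-g_e$ and $\theta^2\le1/12$,
$$|v''|^2\le\frac{\theta^2-g_e}{(1-3g_e)^2}\le\theta^2-\frac{g_e}2 .$$

Under the additional hypothesis on $D$, (15) gives $\theta|f|\ge f_e\ge|f|^2+\frac12|v/2-Pf|^2\ge\theta^2/12$. Then $g_e\ge c\theta^2$ by (16), and the last assertion follows. □

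We now transfer this to $F$. If $x=x^*+r(e+v)$ with $r>0$ and $v\perp e$, we call $|v|$ the *slope* of $x$.

**Lemma 2.6.** *Let $x=x^*+r(e+v)$, where $v\perp e$, $|v|\le\theta_0$, $0<r\le1/4$ and $|Au|\le160r^2$. Let $\varepsilon\ge\sqrt{\sigma/r}$ be such that, for all $w,w'$,*
$$|F''(x)(w,w')-w\circ w'|+\int_0^1|F''(x^*+tu)(w,w')-w\circ w'|\,dt\le\varepsilon|w|_r|w'|_r .\tag{17}$$
*If $\varepsilon$ is below an absolute constant, then $H(x)$ is defined and equals $x^*+r^+(e+v^+)$, where $v^+\perp e$ and*
$$\frac r4\le r^+\le(1+C\varepsilon)\frac r3\le\frac r2,\qquad|v^+|\le|v|+C\varepsilon,\qquad|Au''|\le160(r^+)^2 .$$
*If $\langle Dw,w\rangle\ge|w|^2/2$ on $e^\perp$, then $|v^+|\le(1-c)|v|+C\varepsilon$.*

**Proof.** Note that $|x|\le L-r+r|v|<1$, and that $\xi=e+v$ satisfies $|\xi|_r\le C$. For bounded operators, write $T\approx T_1$ if $|\langle(T-T_1)w,w'\rangle|\le C\varepsilon|w|_r|w'|_r$ for all $w,w'$. Let $\Lambda_\zeta w=\zeta\circ w$.

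If $T\approx D+\Lambda_\zeta$ with $\zeta_e\ge1/2$, then (11) and Lemma 2.4(b) give $\langle Tw,w\rangle\ge|w|_r^2/4$. So $T$ is invertible. Suppose that $T\approx T_1$ are two such operators, that $W\approx W_1$ with $\|W_1\|\le C$, and that $Tw=W\xi$ and $T_1w_1=W_1\xi$. Then $|w_1|_r\le C$. Pairing
$$T(w-w_1)=(W-W_1)\xi+(T_1-T)w_1$$
with $w-w_1$ gives $|w-w_1|_r\le C\varepsilon$.

We use this comparison twice. By Taylor's formula, (17) and Lemma 2.4(b),
$$F'(x)/r\approx D+\Lambda_\xi,\qquad[x,x^*]/r\approx D+\tfrac12\Lambda_\xi .$$
The first equations of (9) and (14) therefore give $|\xi'|_r\le C$ and $|u'/r-\xi'|_r\le C\varepsilon$. By (17) again, $J/r\approx D+\frac12\Lambda_{\xi+\xi'}$. So $J$ is invertible, and the second equations give $|u''/r-\xi''|\le C\varepsilon$.

Lemma 2.5 now gives the bounds for $r^+$ and $v^+$, and (10) gives the bound for $Au''$. □

### 2.3. A semilocal convergence result

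**Theorem 2.7.** *There is an absolute constant $\delta>0$ with the following property. Let $X$ be a Hilbert space and $Y$ a Banach space, and suppose that (C1)–(C4), (3) and (4) hold. Then, for every $x_0\in\overline{B(\hat x,\delta\eta)}$, the sequence (2) is well defined, lies in $B(\hat x,2\eta)$, and satisfies*
$$\|x_n-x^*\|\le3^{1-n}\eta,\qquad n\ge0.\tag{18}$$

**Proof.** Let $m$ be a large absolute integer, and put $\delta=3^{-m}$ and $\gamma=3^{-m/4}$. No implied constant below depends on $m$.

By (4) and (6), $\int_0^1\varpi(s)\,ds/s\le4\delta$. By subadditivity, $\varpi(t)\le3\int_{t/2}^t\varpi(s)\,ds/s$. Hence $\varpi(1)\le12\delta$, and
$$\sum_n\varpi(\sqrt{r_n})\le24\delta\qquad\text{whenever }r_n\le1\text{ and }r_{n+1}\le r_n/2 .\tag{19}$$

*Step 1: at most $3m$ iterations.* Let $x$ be within $\rho r$ of an $r$-admissible point, where $\rho=O(\gamma)$. With the constant of Lemma 2.2, put $\bar\rho=\rho+3mC\varpi(1)=O(\gamma)$. For large $m$ we have $12Cm\bar\rho\le1$. The recurrence
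$$\rho_0=\rho,\qquad\rho_{k+1}=\rho_k+C\rho_k^2+C\varpi(1)$$
then gives $\rho_k\le2\bar\rho$ for $k\le3m$, by induction.

So $H^k(x)$ is defined for $k\le3m$ and lies within $O(\gamma)3^{-k}r$ of a $3^{-k}r$-admissible point. It is in the open unit ball and, by Lemma 2.1,
$$|H^k(x)-x^*|\le(1+O(\gamma))3^{-k}r .$$

*Step 2: the first iterations.* Apply Step 1 to $x_0$, with $r=1$. If $\sigma\ge3^{-2m}$, then $|x_{3m}-x^*|\le\sigma/10$, and Lemma 2.3 applies from then on.

Suppose now that $\sigma<3^{-2m}$. An $r$-admissible point $p$ satisfies $|p-x^*|\le r$ and $\langle p-x^*,e\rangle\ge r-\sigma$. Therefore
$$|p-x^*-re|^2\le2r\sigma .\tag{20}$$
Write $x_n=x^*+r_n(e+v_n)$, with $v_n\perp e$, for $n\ge m$. By (20), $r_m=(1+O(\gamma))3^{-m}$ and $|v_m|=O(\gamma)$. By (10) with $r=3^{1-m}$, $|A(x_m-x^*)|\le160r_m^2$.

*Step 3: the almost singular range.* As long as $r_n\ge3^m\sigma$, we apply Lemma 2.6. By Lemma 2.4(c) we may take
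$$\varepsilon_n=C\big(\varpi(\sqrt{r_n})+r_n^{1/4}\big)+\sqrt{\sigma/r_n}=O(\gamma).\tag{21}$$
The numbers $r_n$ are at least halved at each step. So, by (19), the sum of all the $\varepsilon_n$ used is $O(\gamma)$. By induction the lemma remains applicable, and
$$|v_n|=O(\gamma),\qquad r_n\le(1+O(\gamma))3^{-n}.$$
If $\sigma=0$, this continues for all $n$.

*Step 4: the last iterations.* If $\sigma>0$, let $N\ge m$ be the first index with $r_N<3^m\sigma$. Then $r_N\ge3^m\sigma/4$. By Lemma 2.1 and (20), $x_N$ is within $O(\gamma)r_N$ of an $r_N$-admissible point. Step 1 gives $|x_{N+2m}-x^*|\le2\cdot3^{-m}\sigma\le\sigma/10$, and Lemma 2.3 applies from then on.

In every case $|x_n|<1$ and $|x_n-x^*|\le(1+O(\gamma))3^{-n}\le\frac32\,3^{-n}$ for all $n$. In the original variables this is (18). □

The rate in (18) is optimal. For $F(x)=x^2/2$ and $x_0=\hat x=2\eta$, the error is $2\eta\,3^{-n}$.

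**Corollary 2.8.** *Let $X$ be a Hilbert space, let (C1)–(C4) and (3) hold, and suppose that $\int_0^1\omega(t)\,dt/t<\infty$. Choose an integer $k\ge0$ with*
$$\beta\eta\int_0^{2^{-k}\eta}\frac{\omega(t)}t\,dt\le\delta .$$
*Then Halley's method converges to $x^*$ from the $k$th Newton iterate of $\hat x$.*

**Proof.** In the normalization (5), that iterate is $2^{-k}$-admissible. So it satisfies (C1) and (C2) with the constants $2^k\beta$ and $2^{-k}\eta$, and the corresponding ball lies in $\overline{B(\hat x,2\eta)}$. Apply Theorem 2.7. □

For $\omega(t)=\sum_iL_it^{p_i}$ with all $p_i>0$, condition (4) reads $\beta\eta\sum_iL_i\eta^{p_i}/p_i\le\delta$. The mixed Hammerstein operators of [3] have a modulus of this form on the Hilbert space $H^1(a,b)$, provided that their kernels and right-hand side are of class $C^1$.

### 2.4. The line and the plane

In dimensions one and two, (4) can be weakened. In the plane this rests on a stronger form of Lemma 2.4(c).

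We use the distortion theorem for quasiconformal maps [2, Section 3.6]. If $h$ is an injective $C^1$ map of a disc $B(z_0,2s)\subset\mathbb C$ into $\mathbb C$ and $|h_{\bar z}|\le|h_z|/\sqrt2$, then
$$|h(z)-h(z_0)|\le C|h(z_0+s)-h(z_0)|\qquad\text{for }|z-z_0|\le s .$$

**Lemma 2.9.** *Let $\dim X=2$, $\sigma\le1/4$ and $\tau=\operatorname{tr}A$. If $x=x^*+t(e+v)$, with $0<t\le1/4$, $v\perp e$ and $|v|\le1/4$, then*
$$|F''(x)(w,w')-w\circ w'|\le\big(\varpi(\sqrt\tau)+C(\tau/t)^{1/4}\big)|w||w'| .$$

**Proof.** Identify $X$ with $\mathbb C$ so that $e=1$. Then $\circ$ is complex multiplication. Put $K(z)=z^2/2-F(x^*+z)$ and $\mu=\operatorname{Re}K_{zz}$. For $|w|=1$, the inequality $|w^2-K''(w,w)|\le1$ says that
$$\tfrac12|K''(w,w)|^2\le\operatorname{Re}\big(K_{zz}+2K_{z\bar z}\bar w^2+K_{\bar z\bar z}\bar w^4\big).$$
Averaging over all $w$ gives $\|K''\|^2\le C\mu$. Now average over the two values of $\bar w^2$ for which $K_{z\bar z}\bar w^2$ has argument $\pm3\pi/4$. The last term cancels, and we get $|K_{z\bar z}|\le\mu/\sqrt2$.

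Consequently $g=K_z$ is monotone, that is, $\langle g'(z)w,w\rangle\ge0$. Since $\operatorname{Re}g(0)=-\tau/2$ and $\operatorname{Re}g(L)=-\sigma$, the function $\operatorname{Re}g$ increases by at most $\tau/2$ on $[0,L]$.

For $s>0$, choose a real $b$ so that $h(z)=g(z)+(s+ib)z$ has $h(3t/2)-h(t)$ real. This difference then has modulus at most $\tau/2+s$. On $B(t,t)$ the map $h$ is strictly monotone, hence injective. It satisfies $|h_{\bar z}|\le|h_z|/\sqrt2$, and its Jacobian is at least $\mu^2/2$. The distortion theorem bounds the area of $h(B(t,t/2))$. Letting $s\to0$, we obtain
$$\int_{B(t,t/2)}\mu^2\le C\tau^2 .$$

This proves the lemma if $\tau=0$, and the lemma is trivial if $\tau>t$. Otherwise, the disc of radius $\sqrt{\tau t}/4$ about $x-x^*$ lies in $B(t,t/2)$. It therefore contains a point where $\mu\le C\sqrt{\tau/t}$, and there $\|K''\|\le C(\tau/t)^{1/4}$. Between that point and the centre, $K''$ changes by at most $\varpi(\sqrt\tau)$. □

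**Theorem 2.10.** *For a sufficiently small absolute $\delta>0$, Theorem 2.7 remains true, with $x_n\to x^*$ in place of (18), if (4) is replaced by either of the following:*

(a) $\dim X=1$ *and* $\beta\eta\,\omega(\eta)\le\delta$,

(b) $\dim X=2$ *and* $\beta\eta\,\omega(\eta t)\le\delta/(1+\log(1/t))$ *for* $0<t\le1$.

**Proof.** We still have $\varpi(1)\le12\delta$, so (21) holds. It only remains to keep the slopes $O(\gamma)$ in Step 3 without using (19). In dimension one they are zero. In dimension two, we split Step 3 into three consecutive ranges, some of which may be empty.

While $r_n\ge3^m\tau$, Lemma 2.9 allows us to take
$$\varepsilon_n=2\varpi(\sqrt\tau)+C(\tau/r_n)^{1/4}+\sqrt{\sigma/r_n}.$$
The first term vanishes if $\tau=0$. Otherwise it occurs $O(1+\log(1/\tau))$ times and contributes $O(\delta)$ in total, by (b) and (6). So these $\varepsilon_n$ have sum $O(\gamma)$.

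There are $O(m)$ steps with $\tau<r_n<3^m\tau$. For them, the numbers (21) have sum $O(m\delta+\gamma)=O(\gamma)$.

When $r_n\le\tau$, a unit vector $w\perp e$ satisfies $\langle Aw,w\rangle=\tau-\langle Ae,e\rangle\ge r_n-C\sigma\ge r_n/2$. Lemma 2.6 then gives $|v_{n+1}|\le(1-c)|v_n|+O(\gamma)$, so the slopes remain $O(\gamma)$. □

## 3. On the R-order of convergence

Under (4), the R-order found in [3] holds in Hilbert spaces for all $a_0<1/2$.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.7, let $a_0<1/2$. Let $q\in[0,1]$ be such that $\omega(tz)\le t^q\omega(z)$ for $0<t\le1$ and $z>0$, which always holds for $q=0$. If $n_0$ is an integer with $3^{n_0}\sqrt{1-2a_0}\ge30$, then*
$$\|x_{n_0+k}-x^*\|\le\eta\,5^{-(2+q)^k},\qquad k\ge0 .$$
*In particular, the R-order is at least $2+q$.*

**Proof.** Kantorovich's estimate gives $\sigma\ge\frac12\sqrt{1-2a_0}$. Put $E_n=|x_n-x^*|/\sigma$. By (18), $E_{n_0}\le1/10$. By (4) and (6), for $t\le1/4$,
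$$\varpi(t)\le2\beta\eta(4t)^q\omega(\eta/2)\le12\delta t^q .$$
Since $\delta\le1/48$, Lemma 2.3 gives $E_{n+1}\le2E_n^{2+q}$ for $n\ge n_0$. Hence $2E_{n+1}\le(2E_n)^{2+q}$. The error in the original variables is at most $2\eta E_n$. □

## 4. On the necessity of the conditions

In this section a *modulus* is a positive, nondecreasing, subadditive function $\omega$ on $(0,\infty)$. In the proofs we normalize $\omega(1)=1$. Every modulus satisfies
$$\min\{1,t/\ell\}\,\omega(\ell)\le2\omega(t).\tag{22}$$

We perturb the complex polynomial $q(z)=(z^2-\sigma^2)/2$ near each iterate, so that the iterates turn slowly onto the imaginary axis and enter a cycle. A third coordinate provides room to do this while keeping $\|F''\|\le1$. We identify Euclidean $\mathbb R^3$ with $\mathbb C\times\mathbb R$.

**Lemma 4.1.** *There are absolute constants $\nu>1$ and $\varepsilon_0>0$ with the following property. Let $\omega$ be a modulus with $\omega(1)=1$, and let $0<\varepsilon\le\varepsilon_0$. Let $w_0,\dots,w_{N-1}$ be distinct integer powers of $1/4$ in $(0,\varepsilon]$, put $w_N=0$, and suppose that*
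$$0<\kappa_n\le\varepsilon\,\omega(w_n^\nu),\qquad9^nw_{n+1}\le\varepsilon\kappa_n\quad(0\le n<N),\qquad\sum_{n<N}\kappa_n=\frac\pi2 .\tag{23}$$
*Then there are $\sigma\in[c\,3^{-N},1)$ and a $C^3$ map $F:B(0,3)\to\mathbb R^3$ such that:*

(a) *$\|F''\|\le1$, and (C4) holds with $C\varepsilon\omega$ in place of $\omega$,*

(b) *for $w\in\{0,w_0\}$ and $\lambda=1-\varepsilon w^4$, we have $F(1,w)=(\lambda q(1),w)$ and $F'(1,w)=\operatorname{diag}(\lambda,\lambda,1)$,*

(c) *the Halley sequence from $(1,w_0)$ is well defined and eventually alternates between $(i\sigma,0)$ and $(-i\sigma,0)$.*

**Proof.** *The orbit.* Fix a large absolute integer $j$ and define
$$\zeta_N=\frac{i\pi}{4\cdot3^j},\qquad\zeta_{n+1}=3\zeta_n\exp(-(1-i)\kappa_n)\ \ (n<N),\qquad\zeta_{n+1}=3\zeta_n\ \ (n\ge N).$$
By (23), $\zeta_0$ is a positive absolute multiple of $3^{-N}$. Put $\sigma=\tanh\zeta_0$ and $z_n=\sigma\coth\zeta_n$. Then $z_0=1$, $0<|z_n|\le2$ and $q(z_n)\ne0$, and $z_n$ alternates between $-i\sigma$ and $i\sigma$ for $n\ge N+j$.

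Let $s_n=-q(z_n)/z_n$ and $d_n=z_{n+1}-z_n$. The hyperbolic addition formulas give
$$q(z_n)+\big(z_n+\tfrac12(1-c_n)s_n\big)d_n=0,\qquad\text{where}\quad c_n=\frac{\sinh(3\zeta_n-\zeta_{n+1})}{\sinh(\zeta_{n+1}-\zeta_n)}.\tag{24}$$
For $n\ge N$ we have $c_n=0$. For $n<N$,
$$c_n=\tfrac32(1-i)\kappa_n\big(1+O(\varepsilon+9^{-j})\big),\qquad|s_n|,|d_n|\ge c\,3^{-n}.$$
Put $b_n=-2w_{n+1}/(s_nd_n)$. By (23), for small $\varepsilon_0$,
$$\operatorname{Re}c_n\ge|c_n|/2,\qquad|b_n|\le|c_n|\le3\kappa_n .\tag{25}$$

*The unperturbed map.* Fix an even function $\psi$, smooth and positive away from $0$, with $\psi(4w)=16\psi(w)$ and $\psi=1$ on $[3/4,5/4]$. Then $\psi^2$ is of class $C^3$. Put
$$\lambda(w)=1-\varepsilon\psi(w)^2,\qquad G(z,w)=(\lambda(w)q(z),w).$$
On $B(0,3)$ we have $\|G'''\|\le C\varepsilon$. For $V=(v,k)\in\mathbb C\times\mathbb R$,
$$|G''(V,V)|\le(1-\varepsilon\psi^2)|v|^2+C\varepsilon\psi|v||k|+C\varepsilon k^2\le|v|^2+C\varepsilon k^2\le|V|^2 .$$
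By polarization, the norm of a symmetric bilinear map on a Hilbert space can be computed on the diagonal. So $\|G''\|\le1$. On the slab $|w-w_n|\le w_n/4$, the function $\lambda$ has the constant value $\lambda_n=1-\varepsilon w_n^4$.

*The perturbations.* For $n<N$ and $V'=(v',k')$, put
$$S_n(V,V')=\big(-\lambda_nc_nvv',\ \operatorname{Re}(b_nvv')\big).$$
Fix a smooth $\phi:\mathbb R^3\to[0,1]$ equal to $1$ on $B(0,1/8)$ and to $0$ outside $B(0,1/4)$. For $\alpha\in(0,1)$, put $\nu=1+5/\alpha$, $\ell_n=w_n^\nu$ and
$$h_n(V)=(1+|V|^2/\ell_n^2)^{-\alpha/2},\qquad\chi_n(V)=h_n(V)\phi(V/w_n),\qquad K_n(V)=\tfrac12\chi_n(V)S_n(V,V).$$
For $l=1,2,3$ we have $\|h_n^{(l)}(V)\|\le C\alpha h_n(V)(\ell_n+|V|)^{-l}$. Also $h_n\le8w_n^5$ when $|V|\ge w_n/8$. Leibniz's rule gives, with $C$ independent of $\alpha$,
$$\|K_n''-\chi_nS_n\|\le C|c_n|(\alpha\chi_n+w_n^5),\qquad\|K_n''\|\le C|c_n|,\qquad\|K_n'''\|\le C|c_n|/\ell_n .\tag{26}$$
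Fix $\alpha$ with $C\alpha\le1/4$. Let $x_n=(z_n,w_n)$, with $w_n=0$ for $n\ge N$, and define
$$F(x)=G(x)+\sum_{n<N}K_n(x-x_n).$$
The supports of the terms of the sum lie in the slabs above. They are therefore disjoint and miss the plane $w=0$. Since $K_n(0)=0$, $K_n'(0)=0$ and $K_n''(0)=S_n$, (b) holds.

*Proof of (a).* On the $n$th support, for $|V|=1$, (25) gives
$$|(G''+\chi_nS_n)(V,V)|\le\big(\lambda_n^2|1-\chi_nc_n|^2+\chi_n^2|b_n|^2\big)^{1/2}\le\lambda_n-\chi_n|c_n|/4 .$$
By (26), $\|F''\|\le1-\varepsilon w_n^4+C\varepsilon w_n^5\le1$ there. Elsewhere $F''=G''$.

Between two points at distance $t$, $G''$ changes by at most $C\varepsilon t\le C\varepsilon\omega(t)$. At most two of the $K_n''$ change. By (22), (23) and (26), each changes by at most $C|c_n|\min\{1,t/\ell_n\}\le C\varepsilon\omega(t)$.

*Proof of (c).* Put $\lambda_n=1$ and $b_n=0$ for $n\ge N$. At $x_n$ the Newton correction is $(s_n,-w_n)$, and
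$$J(v,k)=\Big(\lambda_n\big(z_n+\tfrac12(1-c_n)s_n\big)v,\ k+\tfrac12\operatorname{Re}(b_ns_nv)\Big).$$
By (24) and $q(z_n)\ne0$, this operator is invertible. By (24) and the choice of $b_n$, $J(x_{n+1}-x_n)=-F(x_n)$. □

Below, $\log_k$ denotes the $k$-fold iterated logarithm.

**Theorem 4.2.** *Let $\omega$ be a modulus and $\delta_1>0$. In each of the following cases there are a $C^3$ map $F:\Omega\subset X\to X$ and points $\hat x$, $x_0$ with two properties. Conditions (C1)–(C4) hold with $\beta=M=1$, $\eta=1/2$ and $\delta_1\omega$ in place of $\omega$. The Halley sequence from $x_0$ is well defined and enters a cycle of length two.*

(a) *$X=\mathbb R^3$ and $\int_0^1\omega(t)\,dt/t=\infty$. Here $|x_0-\hat x|<\delta_1$.*

(b) *$X=\mathbb R^3$ and $\liminf_{t\to0}\omega(t)\log_1(1/t)\cdots\log_k(1/t)>0$ for some $k\ge1$. Here $x_0=\hat x$.*

(c) *$X=\mathbb R^2$ and $\sup_{0<t\le1}\omega(t)\log(1/t)=\infty$. Here $x_0=\hat x$.*

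**Proof.** Fix $\varepsilon\le\varepsilon_0$ with $C\varepsilon\le\delta_1$.

(a) Take a power $w_0$ of $1/4$ with $w_0<\min\{\varepsilon^2,\delta_1\}$. Recursively, let $\kappa_n=\varepsilon\omega(w_n^\nu)$, and let $w_{n+1}$ be the largest power of $1/4$ not exceeding $\min\{w_n/256,\kappa_n^2\}$. Then
$$9^nw_{n+1}\le9^n\sqrt{w_{n+1}}\,\kappa_n\le\varepsilon\kappa_n .$$
Either $w_{n+1}=w_n/256$, or $\kappa_n^2/4\le w_{n+1}\le\kappa_n^2<w_n$. In both cases
$$\varepsilon\int_{w_{n+1}}^{w_n}\omega(t^\nu)\frac{dt}t\le\kappa_n\log\frac{w_n}{w_{n+1}}\le C\kappa_n+Cw_n^{1/4}.$$
The left sides have infinite sum, so $\sum\kappa_n=\infty$.

Let $N$ be the first index with $\sum_{n<N}\kappa_n\ge\pi/2$. Lower $\kappa_{N-1}$ to obtain equality, and replace $w_N$ by $0$. Lemma 4.1 gives the result, with $\hat x=(1,0)$ and $x_0=(1,w_0)$.

(b) Here the constants may depend on $\omega$ and $k$. Let $N$ be a large power of $4$, and put
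$$w_0=16^{-N}N^{-4},\qquad w_n=16^{-n}N^{-4}\quad(1\le n<N),\qquad T=\sum_{n<N}\omega(w_n^\nu)\le N .$$
Comparison with an integral gives $T\ge c\,(\log_kN-\log_k(C\log N))$, which tends to infinity.

Put $\kappa_n=\pi\omega(w_n^\nu)/(2T)$. Since $\omega(t)\ge c/\log^2(1/t)$ for small $t$, we have $\kappa_n\ge cN^{-3}$, whereas $9^nw_{n+1}\le N^{-4}$. So, for large $N$, (23) holds and $w_0\le\sigma/3$.

At $x_0=(1,w_0)$, with $\lambda=1-\varepsilon w_0^4$, Lemma 4.1(b) gives $\|F'(x_0)^{-1}\|=1/\lambda$ and
$$4|F'(x_0)^{-1}F(x_0)|^2=(1-\sigma^2)^2+4w_0^2\le\lambda^2 .$$
The map $x\mapsto\lambda^{-2}F(\lambda x)$ has the required properties at the point $x_0/\lambda$.

(c) Use the orbit from the proof of Lemma 4.1, with $\kappa_n=\pi/(2N)$. Since $\sigma\ge c\,3^{-N}$, the hypothesis gives arbitrarily large $N$ with $\kappa_n\le\varepsilon\omega(\sigma^\nu)$.

Define $K_n$ on $\mathbb C$ as before, with $S_n(v,v')=-c_nvv'$ and with $\sigma$ in place of every $w_n$. Put $F(z)=q(z)+\sum_{n<N}K_n(z-z_n)$. For $n<N$ we have $|z_n|\ge2\sigma$, and all later points of the orbit have modulus at most $|z_n|/2$. So the supports are disjoint and each contains one point of the orbit.

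The same estimates give (C4) with $C\varepsilon\omega$, and $\|F''\|\le1+C\varepsilon\sigma^5\le R$, where $R=1+\sigma^2$. By (24), $\{z_n\}$ is the Halley sequence from $1$. Since $F'(1)=I$ and $|F(1)|=(1-\sigma^2)/2$, the map $z\mapsto RF(z/R)$ has the required properties at the point $R$. □

We can now state the classification. Call a modulus $\omega$ a *Kantorovich modulus* for $X$ if there is $\delta_1>0$ with the following property. Whenever $F:\Omega\subset X\to X$ satisfies (C1)–(C4) with $\beta=M=1$, $\eta=1/2$ and $\delta_1\omega$ in place of $\omega$, Halley's method is well defined and converges to a solution from every point of $\overline{B(\hat x,\delta_1)}$.

**Theorem 4.3.** *Let $X$ be a real Hilbert space and $\omega$ a modulus.*

(a) *If $\dim X=1$, then $\omega$ is a Kantorovich modulus for $X$.*

(b) *If $\dim X=2$, it is one if and only if $\sup_{0<t\le1}\omega(t)\log(1/t)<\infty$.*

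(c) *If $3\le\dim X\le\infty$, it is one if and only if $\int_0^1\omega(t)\,dt/t<\infty$.*

**Proof.** Sufficiency follows from Theorems 2.7 and 2.10, and necessity from Theorem 4.2(a) and (c). If $\dim X>3$, extend the example by the identity on the orthogonal complement of $\mathbb R^3$. □

**Remark.** Parts (a) and (b) remain true if only the starting point $\hat x$ is considered. In part (c), the proof of necessity for an arbitrary modulus uses the ball of starting points. For the single point $\hat x$, necessity is proved only under the hypothesis of Theorem 4.2(b). That hypothesis covers $1/\log(1/t)$, $1/(\log(1/t)\log\log(1/t))$, and all further moduli of this form.

## References

[1] I.K. Argyros, H. Ren, Convergence of Halley's method under centered Lipschitz condition on the second Fréchet derivative, Rev. Anal. Numér. Théor. Approx. 42 (2013) 3–20.

[2] K. Astala, T. Iwaniec, G. Martin, Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane, Princeton Univ. Press, Princeton, 2009.

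[3] J.A. Ezquerro, M.A. Hernández, On the R-order of the Halley method, J. Math. Anal. Appl. 303 (2005) 591–601.

[4] J.A. Ezquerro, M.A. Hernández, Fewer convergence conditions for the Halley method, Z. Anal. Anwend. 25 (2006) 249–255.

[5] O.P. Ferreira, B.F. Svaiter, A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance, J. Complexity 28 (2012) 346–363.

[6] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

[7] L.V. Kantorovich, G.P. Akilov, Functional Analysis, second ed., Pergamon, Oxford, 1982.

[8] Y. Ling, X. Xu, Semilocal convergence behavior of Halley's method using Kantorovich's majorants principle, arXiv:1212.0719, 2012.

[9] G.W. Reddien, On Newton's method for singular problems, SIAM J. Numer. Anal. 15 (1978) 993–996.

[10] A. Rodríguez Palacios, Nonassociative normed algebras spanned by hermitian elements, Proc. London Math. Soc. (3) 47 (1983) 258–274.

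[11] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, 1964.
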